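# Random Mixtures of Static Controllers Are Universal for Decentralized Linear Stabilization

Claude

*Autonomous unpublished manuscript*

## Abstract

An improper controller draws one of finitely many base controllers at random in each round. Such a mixture can be stable even when all of its components are unstable. We determine how far this effect reaches for linear plants under static output feedback.

Fix any continuous-time linear plant of order $n$, and any pattern specifying which actuator may read which sensor. For every sampling period outside a discrete set, we construct at most $n+2$ numbers with the following property. If each permitted gain entry is drawn independently from these numbers in each round, the almost sure decay exponent is optimal among **all** sampled-data controllers obeying the pattern. This includes nonlinear, time-varying controllers with unbounded memory and shared randomness.

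The same holds for discrete-time plants satisfying a determinant condition. For such plants with rational data, an optimal mixture can be computed in expected polynomial time. The price is a heavy-tailed state, which no mixture can avoid unless a static gain already stabilizes the plant.

## 1 Introduction

A static controller multiplies the current sensor readings by a matrix and applies the result. It is cheap, interpretable and easy to distribute over a network. However, many plants admit no stabilizing static gain, and deciding whether one exists is NP-hard [3, 4]. The usual remedy is to add memory. When each actuator sees only some of the sensors, even this can fail: there may be unstable modes that no linear time-invariant controller can move [5].

Zaki, Mohan, Gopalan and Mannor [1, 2] proposed keeping simple controllers and choosing among them at random in each round. They tune the probabilities by policy gradient, and report that a mixture can balance an inverted pendulum when its components cannot. Their sufficient condition for stability is that the closed-loop matrices have negative average log-norm. This can hold only if one component is already a contraction. A basic question therefore remains: *which plants can be stabilized by mixing static controllers?*

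**Overview of the approach.** We look for a finite sequence of gains that erases every part of the dynamics that feedback can influence. A random mixture plays such a sequence infinitely often by chance. To find one, we use the fact that each sensor-to-actuator link changes the dynamics by a matrix of rank one. Every minor of a closed-loop product is then affine in each individual gain entry. A Lie algebra argument shows that the relevant minors are nonconstant, so we can lower the rank of a product by solving one linear equation.

**Our Contributions.**

1. We show that independently randomized static gains attain the best almost sure exponent of any controller, for every information pattern, under a determinant condition on the plant (Theorem 5.1). The actuators need neither memory nor shared randomness.
2. We show that sampling guarantees this condition outside a discrete set of periods. This gives a necessary and sufficient condition for stabilizing a continuous-time linear plant by a sampled-data mixture (Corollary 5.2).
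3. We construct an optimal mixture in expected polynomial time in the bit model (Theorem 5.5).
4. We identify the limits of the result. In particular, $n+2$ gain values are within two of the number needed for finite-time settling (Section 5.3).

### 1.1 Related Work

*Memoryless time-varying feedback.* Brockett [6] asked when a time-varying static gain can stabilize a continuous-time plant. Discrete-time versions were studied in [7, 8]. The closest work to ours is that of Artstein and Weiss [9]. For one input and one output, they characterize when a sequence of gains can drive the state to zero, and show that almost every sampling rate permits this. In that scalar case, the qualitative part of our theorem follows from theirs together with the observation on zero products below. We treat arbitrary information patterns, and also bound the number of gain values and the bit complexity.

*Decentralized control.* Wang and Davison [5] identified the modes that time-invariant controllers cannot move. Time variation can remove some of them [10, 11], and Gong and Aldeen [12] described those that survive general decentralized control. Theorem 5.1(a) is a form of this known obstruction. The stabilizing schemes in these works rely on controllers with memory. For memoryless decentralized gains, Sun [13] gives a sufficient condition that requires a minimum-phase plant and a condition on $CB$. We know of no earlier result that reaches the general obstruction with memoryless gains, even periodically scheduled ones.

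*Random switching.* A zero product makes the Lyapunov exponent of a random product equal to $-\infty$. Tsitsiklis and Blondel [14] use this connection to prove undecidability for a prescribed list of matrices. This is why we prescribe a class of controllers and design the list. Colonius and Mazanti [15] use rare, strongly contracting sequences to obtain arbitrary decay rates under state feedback with externally driven switching.

*Techniques.* Lie algebras of feedback systems were studied by Brockett [16], and the algebraic fact underlying Lemma 4.1 is classical. Lemma 4.2 follows the accessibility argument of [17, 18]. Inserting a tuned product between two copies of another is a device used by Bochi and Morris [19].

## 2 Motivating Examples

### 2.1 Balancing an Inverted Pendulum without Seeing It

Consider the linearized frictionless cart and pendulum, with only the cart position measured. The transfer function from force to position is $a/s^2+a'/(s^2-\Omega^2)$, where $a,a',\Omega>0$. Holding the force constant over rounds of length $\delta$ gives

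$$
H(z)=\frac{a\delta^2(z+1)}{2(z-1)^2}+\frac{a'(\cosh\Omega\delta-1)(z+1)}{\Omega^2(z-e^{\Omega\delta})(z-e^{-\Omega\delta})}.
$$

On $(1,e^{\Omega\delta})$ this function runs from $+\infty$ to $-\infty$. Every gain $K\ne0$ therefore has an unstable closed-loop pole solving $KH(z)=1$, and $K=0$ is unstable too. Nevertheless, for every small $\delta$, Corollary 5.2 provides at most six gains whose uniform mixture brings the state to zero almost surely.

### 2.2 Two Stations with a Mode That Memory Cannot Move

Let the uncontrolled dynamics be $\operatorname{diag}(2,1,3)$. Station 1 reads $x(2)+x(3)$ and drives $x(1)$. Station 2 reads $x(1)$ and drives both $x(2)$ and $x(3)$. With gains $k_1,k_2$, the closed loop is

$$
X(k_1,k_2)=\begin{pmatrix}2&k_1&k_1\\ k_2&1&0\\ k_2&0&3\end{pmatrix}.
$$

The number $2$ is an eigenvalue for all gains. By [5], no pair of linear time-invariant controllers, of any order, stabilizes this plant. However,

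$$
Y=X(-5,-0.3)\,X(3,0.5)=(1,\ 0.1,\ -0.9)^\top(-1,\ 1,\ -9),
\qquad Y\,X(3,3.1)\,Y=0 .
$$

Let Station 1 draw from $\{3,-5\}$ and Station 2 from $\{0.5,-0.3,3.1\}$, uniformly and independently. The displayed five-round sequence eventually occurs, and the state is zero from then on.

## 3 Problem Statement and Notation

A *plant* consists of the system

$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad x_t\in\mathbb R^n,
$$

and a set $\mathcal E$ of $p$ *links*. Actuator $i$ may read sensor $l$ exactly when $(i,l)\in\mathcal E$. Write $b_i$ for the columns of $B$ and $c_l^\top$ for the rows of $C$.

**General controllers.** A *controller* chooses each $u_t(i)$ as a measurable function of $t$, the readings available to actuator $i$ up to time $t$, and a random seed. The seed may be shared, and its law does not depend on $x_0$. The *exponent* of the controller is the infimum of all $\lambda$ such that, for every $x_0$,

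$$
\limsup_{t\to\infty}\frac1t\log\|x_t\|\le\lambda\quad\text{almost surely}.
$$

Here $\log0=-\infty$. A controller is *stabilizing* if its exponent is negative. This is the exponential almost sure stability used in [1].

**The improper class.** A *static controller* is a vector $K\in\mathbb R^{\mathcal E}$. Its closed-loop matrix is

$$
X(K)=A+\sum_{e\in\mathcal E}K_eN_e,\qquad N_{(i,l)}=b_ic_l^\top .
$$

A *mixture* draws $K$ from a finitely supported distribution, independently in each round.

**Fixed modes.** Call a subspace *invariant* if $A$ and all the $N_e$ preserve it. Choose a maximal chain $0=S_0\subsetneq\dots\subsetneq S_r=\mathbb R^n$ of invariant subspaces. The quotients $S_j/S_{j-1}$ are the *factors*. They have no nontrivial invariant subspaces. By the Jordan–Hölder theorem they do not depend on the chain, up to order and isomorphism.

A link $e$ is *active* on a factor if $N_e$ induces a nonzero map there. Since $N_e$ has rank at most one, each link is active on at most one factor. A factor is *active* if it has an active link, and *fixed* otherwise. The eigenvalues of $A$ on the fixed factors are the *fixed modes*. Let $\rho$ be their largest modulus, with $\rho=0$ if there are none.

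When all links are present, the fixed modes are the uncontrollable or unobservable modes. In general they are fewer than those of [5]: the plant of Section 2.2 has none.

**Regular plants.** A plant is *regular* if, on every active factor $E$, the polynomial $K\mapsto\det(X(K)|_E)$ is nonconstant.

## 4 Improper Control using Annihilating Words

The controller we analyze has a finite set of numbers as its only parameter.

> **Algorithm 1: Independent Mixing**
>
> **Input:** a finite set $\mathcal G\subset\mathbb R$.
>
> In each round $t$, each actuator $i$:
> 1. draws $K_{(i,l)}$ uniformly from $\mathcal G$, independently for each of its links;
> 2. applies $u_t(i)=\sum_{l:(i,l)\in\mathcal E}K_{(i,l)}\,y_t(l)$.

A *word* is a finite sequence of static controllers, called its *letters*. We identify it with the product of their closed-loop matrices, with the first letter on the right. A word is *annihilating* if it induces zero on every active factor.

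Fix an active factor $E$ of a regular plant and let $m=\dim E$. For the rest of this section, all matrices act on $E$.

The polynomial $\det X(K)$ is nonconstant and affine in each coordinate. It is therefore nonconstant along some edge of the cube $\{0,1\}^{\mathcal E}$. Let $e_0$ be the direction of this edge, and let the *nominal gain* $K^0$ be an endpoint at which $\bar A=X(K^0)$ is invertible. Different factors have disjoint sets of active links, so one $K^0\in\{0,1\}^{\mathcal E}$ can serve all active factors.

Since $\det(\bar A+sN_{e_0})$ is nonconstant, $\bar A^{-1}N_{e_0}$ has nonzero trace. It is thus a nonzero multiple of a projection

$$
P=v\varphi^\top,\qquad \varphi^\top v=1 .
$$

For $t\in\mathbb Z$, set $Z_{e,t}=\bar A^{-t-1}N_e\bar A^t$. Consider a word that plays $K^0$ in rounds $0,\dots,L-1$, except that it adds $s_i$ to link $e_i$ in round $t_i$, where $t_1<\dots<t_k$. By telescoping, its matrix is

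$$
\bar A^L\,(I+s_kZ_{e_k,t_k})\cdots(I+s_1Z_{e_1,t_1}).\tag{1}
$$

Let $\mathfrak g$ be the real Lie algebra generated by all the $Z_{e,t}$.

**Lemma 4.1 (Structure of a factor).** *There are a subspace $V\ni v$ and an integer $d\ge1$ such that*

$$
E=V\oplus\bar AV\oplus\dots\oplus\bar A^{d-1}V,\qquad \bar A^dV=V .
$$

*Each summand is preserved by $\mathfrak g$, and $\mathfrak g|_V=\operatorname{End}(V)$.*

**Lemma 4.2 (Words fill an open set).** *Let $\nu=\dim V$ and $k=\nu^2$. There are links $e_1,\dots,e_k$ and times $1\le t_1<\dots<t_k\le km^2$ such that*

$$
\Psi(s)=(I+s_kZ_{e_k,t_k})\cdots(I+s_1Z_{e_1,t_1})\big|_V
$$

*has invertible Jacobian at some $s\in\mathbb R^k$.*

Both lemmas are proved in Appendix A. Let $L$ be the least multiple of $d$ exceeding $t_k$, and define the *block* $W(s)=\bar A^L\Psi(s)$. By (1), it is the restriction of a word to $V$. Its values cover a nonempty open subset of $\operatorname{End}(V)$.

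## 5 Theoretical Results

### 5.1 Optimality of Mixtures

**Theorem 5.1 (Universality).**

*(a) For any plant, every controller has exponent at least $\log\rho$.*

*(b) For a regular plant, there are a set $\mathcal G$ of at most $n+2$ numbers and $M\le n+p+1$ static controllers with entries in $\mathcal G$ such that the following have exponent exactly $\log\rho$:*

- *Algorithm 1 with the set $\mathcal G$;*
- *every mixture of the $M$ controllers with positive weights.*

*If there are no fixed modes, these controllers bring the state to zero in finite time almost surely.*

Now consider $\dot x=A_cx+B_cu$, $y=Cx$, with any set of links. Define its fixed modes as in Section 3, using $(A_c,B_c,C)$. Let $\lambda_c$ be their largest real part, or $-\infty$ if there are none. Sampling and holding with period $\delta$ gives the plant with $A=e^{\delta A_c}$ and $B=\int_0^\delta e^{sA_c}ds\,B_c$.

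**Corollary 5.2 (Sampled plants).** *There is a set $\mathcal D$, finite in every bounded interval, such that for all positive $\delta\notin\mathcal D$ the sampled plant is regular and $\log\rho=\delta\lambda_c$. The following are equivalent:*

1. *Some controller stabilizes the plant at some sampling period.*
2. *$\lambda_c<0$.*
3. *For every positive $\delta\notin\mathcal D$, Algorithm 1 stabilizes the plant with a suitable set of at most $n+2$ numbers.*

*Proof sketch of Theorem 5.1.* For (a), an actuator that can move a fixed mode cannot see it. Part (b) combines the following two lemmas.

**Lemma 5.3 (Annihilation).** *A regular plant has an annihilating word with at most $n+p+1$ distinct letters, whose entries take at most $n+2$ distinct values.*

**Lemma 5.4 (From one word to a rate).** *Let $\mathcal K$ be a finite set of static controllers containing the letters of an annihilating word. Suppose the gains are drawn from $\mathcal K$, and in each round each of those letters has probability at least $\kappa>0$ given the past. Let $\Phi_t$ be the product of the first $t$ closed-loop matrices. For every $\beta>\rho$ there are $q\in(0,1]$ and $C_0<\infty$ with*

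$$
\mathbb E\|\Phi_t\|^q\le C_0\,\beta^{qt}\qquad(t\ge0).
$$

*This bound persists under sufficiently small perturbations of the plant and the gains.*

Markov's inequality and the Borel–Cantelli lemma turn this bound into the almost sure rate. Full proofs are in Appendices B and C. ∎

**Note 1 (Learning the weights).** Over the $M$ controllers of Theorem 5.1, every policy in the softmax class of [1] has the optimal exponent. By Lemma 5.4, a learner may also change the weights online in any way that keeps them bounded away from zero.

**Note 2 (Given controllers).** Suppose a stabilizable single-input plant comes with linear controllers $u=k_j^\top x$, as in [1]. Treat their recommendations as the sensor readings. If these readings make the plant detectable, then $\lambda_c<0$. Corollary 5.2 then shows that random signed combinations of the recommendations stabilize the sampled plant, however unstable the given controllers are.

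### 5.2 Computing the Mixture

The proof of Lemma 5.3 doubles the length of the word at each step, and the numbers involved may need exponentially many bits. A second construction avoids both problems at the cost of more gain values.

**Theorem 5.5 (Polynomial-time synthesis).** *There is a randomized algorithm that, given a regular plant with rational entries, runs in expected time polynomial in the input bit length and returns a rational annihilating word of length $O(n^6)$. Every mixture of its letters with positive weights has exponent $\log\rho$. So does Algorithm 1, run on the set of their entries.*

*Proof sketch.* We first build words that return $v$ to itself, by choosing a trajectory and reading off the gains that generate it. Corrections $I+\sigma P$ placed between such words all act along $v$, but measure different linear functionals of the state. Together they imitate state feedback, and linear algebra then makes the product nilpotent. Appendix D gives the details. ∎

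Repeating this word periodically gives a deterministic memoryless controller with the same optimal exponent.

### 5.3 Limits of Mixing

**Proposition 5.6 (Number of gains).** *Consider single-input, single-output plants of order $n$ in controller canonical form, with a fixed numerator. For Lebesgue-almost every denominator, no mixture of fewer than $n$ gains brings every initial state to zero in finite time almost surely.*

The proof is in Appendix E.

**Note 3 (Heavy tails are necessary).** If a mixture has mean gain $\bar K$, independence gives $\mathbb Ex_t=X(\bar K)^tx_0$. If no static controller is stabilizing, then $\mathbb E\|x_t\|$ fails to converge to zero for some $x_0$. For such plants, a mixture can satisfy Lemma 5.4 with $\beta<1$ only when $q<1$.

**Note 4 (Regularity is needed).** The scalar recursion $x_{t+1}=Kx_t-x_{t-1}$ has no fixed modes. All its closed-loop matrices have determinant $1$, so no mixture stabilizes it. More generally, if $A$ is invertible, every word is invertible on a factor with constant determinant. For invertible $A$, an annihilating word therefore exists if and only if the plant is regular.

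## 6 Conclusion and Discussion

For sampled linear plants, the phenomenon reported in [1] is as general as it could be. Whenever any controller can stabilize the plant under a given information pattern, a mixture of static controllers can do so with the same almost sure exponent.

Three questions remain open. We do not determine the best mixture exponent for irregular discrete-time plants. We do not optimize the moment order $q$, and our mixtures may have very large transients and small robustness margins. Finally, our base controllers are computed from a model, and the cost of learning them from noisy trajectories is unknown.

## References

1. M. Zaki, A. Mohan, A. Gopalan, S. Mannor. Improper reinforcement learning with gradient-based policy optimization. arXiv:2102.08201, 2021.
2. M. Zaki, A. Mohan, A. Gopalan, S. Mannor. Actor-critic based improper reinforcement learning. *ICML*, 2022.
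3. J. Löfberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
4. A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
5. S.-H. Wang, E. J. Davison. On the stabilization of decentralized control systems. *IEEE Trans. Automat. Control*, 1973.
6. R. W. Brockett. A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999.
7. D. Aeyels, J. L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. *Automatica*, 1992.
8. G. A. Leonov. The Brockett problem for linear discrete control systems. *Autom. Remote Control*, 2002.
9. Z. Artstein, G. Weiss. State nullification by memoryless output feedback. *Math. Control Signals Systems*, 2005.
10. B. D. O. Anderson, J. B. Moore. Time-varying feedback laws for decentralized control. *IEEE Trans. Automat. Control*, 1981.
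11. P. P. Khargonekar, A. B. Özgüler. Decentralized control and periodic feedback. *IEEE Trans. Automat. Control*, 1994.
12. Z. Gong, M. Aldeen. Stabilization of decentralized control systems. *J. Math. Systems Estim. Control*, 1997.
13. Z. Sun. A time-varying matrix solution to the Brockett decentralized stabilization problem. arXiv:2303.15924, 2023.
14. J. N. Tsitsiklis, V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Math. Control Signals Systems*, 1997.
15. F. Colonius, G. Mazanti. Decay rates for stabilization of linear continuous-time systems with random switching. arXiv:1511.06461, 2015.
16. R. W. Brockett. Linear feedback systems and the groups of Galois and Lie. *Linear Algebra Appl.*, 1983.
17. A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 1974.
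18. B. Jakubczyk, E. D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim.*, 1990.
19. J. Bochi, I. D. Morris. Continuity properties of the lower spectral radius. arXiv:1309.0319, 2013.
20. J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 1980.

## Appendix A. Proofs for a Single Factor

### A.1 Proof of Lemma 4.1

Let $V$ be a minimal nonzero subspace preserved by $\mathfrak g$. Conjugation by $\bar A$ permutes the generators of $\mathfrak g$, so each translate $\bar A^tV$, $t\in\mathbb Z$, is also such a subspace. The sum of the translates is preserved by $\bar A$ and by every $N_e=\bar AZ_{e,0}$. It is therefore invariant, and equals $E$.

The projection $P\in\mathfrak g$ is nonzero on some translate, which we rename $V$. Then $v\in V$. Any other translate $V'$ meets $V$ trivially, by minimality. Hence $PV'\subseteq V'\cap\mathbb Rv=0$, so $\varphi$ vanishes on $V'$.

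The sum of all the other translates is thus preserved by $\mathfrak g$ and does not contain $v$. By minimality it meets $V$ trivially. Applying powers of $\bar A$ gives the same conclusion for every translate. The distinct translates therefore form a direct sum. There are finitely many, and $\bar A$ permutes them cyclically.

It remains to identify $\mathfrak h=\mathfrak g|_V$, which acts irreducibly on $V$. Work on $V$ and put $Q=I-P$. For $Z\in\mathfrak h$,

$$
[P,Z]=PZQ-QZP,\qquad [P,[P,Z]]=PZQ+QZP .
$$

So $QZP=(QZv)\varphi^\top$ lies in $\mathfrak h$. Define

$$
H=\{x\in V:\ \varphi^\top x=0,\ \ x\varphi^\top\in\mathfrak h\}.
$$

We have just shown that $Zv\in\mathbb Rv+H$ for every $Z\in\mathfrak h$. For $x\in H$, apply this to the bracket $[Z,x\varphi^\top]$ to get

$$
Zx-(\varphi^\top Zv)\,x\in\mathbb Rv+H .
$$

Hence $\mathfrak h$ preserves $\mathbb Rv+H$, and irreducibility gives $H=\ker\varphi^\top$.

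The transposed algebra is also irreducible. The same argument shows that $v\psi^\top\in\mathfrak h$ whenever $\psi^\top v=0$. For such $\psi$ and for $x\in H$,

$$
x\psi^\top=[x\varphi^\top,v\psi^\top]+(\psi^\top x)P\in\mathfrak h .
$$

The matrices $P$, $x\varphi^\top$, $v\psi^\top$ and $x\psi^\top$ span $\operatorname{End}(V)$. ∎

### A.2 Proof of Lemma 4.2

Start with $\Psi_0=I$ and $t_0=0$. Suppose we have a product $\Psi_i$ of $i<\nu^2$ terms whose Jacobian has rank $i$ somewhere. Full rank and invertibility of $\Psi_i(s)$ each hold outside a proper algebraic set, the latter because $\Psi_i(0)=I$. A small open set of parameters is therefore mapped onto an $i$-dimensional submanifold $\mathcal Y$ of $\operatorname{GL}(V)$.

Suppose no extension $(I+s_{i+1}Z_{e,t})\Psi_i$ with $t_i<t\le t_i+m^2$ has Jacobian of rank $i+1$ anywhere. Evaluating at $s_{i+1}=0$ shows that each corresponding vector field $g\mapsto Z_{e,t}\,g$ is tangent to $\mathcal Y$.

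Conjugation by $\bar A$ is an invertible linear map of the $m^2$-dimensional space $\operatorname{End}(E)$. By the Cayley–Hamilton theorem, any $m^2$ consecutive matrices $Z_{e,t}$ span the same space as all $Z_{e,t}$, $t\in\mathbb Z$. Linear combinations and brackets of tangent fields are tangent. By Lemma 4.1, $Zg$ is therefore tangent to $\mathcal Y$ at $g$ for every $Z\in\operatorname{End}(V)$.

Since $g$ is invertible, this forces $\dim\mathcal Y=\nu^2$, a contradiction. Some extension thus raises the rank, and induction completes the proof. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 The lower bound

There is nothing to prove if $\rho=0$. Otherwise take a fixed factor $S_j/S_{j-1}$ on which $A$ has spectral radius $\rho$. Choose $\xi\in S_j$ whose class has exponential growth rate $\log\rho$ under $A$.

For each link $(i,l)$ we have $b_ic_l^\top S_j\subseteq S_{j-1}$. So for each actuator $i$, either $b_i\in S_{j-1}$, or every sensor it reads vanishes on $S_j$.

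Run the controller from $x_0=0$ and from $x'_0=\xi$, with the same seed. Suppose $x'_s-x_s\in S_j$ for all $s\le t$. Every actuator with $b_i\notin S_{j-1}$ has then seen the same readings in both runs, and acts identically. Hence

$$
x'_{t+1}-x_{t+1}\in A(x'_t-x_t)+S_{j-1}.
$$

By induction, $x'_t-x_t$ stays in $S_j$ and equals $A^t\xi$ modulo $S_{j-1}$. For every seed, at least one of the two runs therefore has upper growth rate at least $\log\rho$. ∎

### B.2 Proof of Lemma 5.3

Fix an active factor and use the notation of Section 4. Each letter $\bar A+sN_e=\bar A(I+sZ_{e,0})$ maps $\bar A^tV$ into $\bar A^{t+1}V$. A product of blocks therefore preserves each summand of $E$.

Let $Y$ be a product of blocks whose restriction to $V$ has rank $r\ge1$. Initially, $Y$ is the empty product. Write $Y|_V=UR$, where $U$ is $\nu\times r$ and $R$ is $r\times\nu$. Define

$$
\Delta(s)=\det\big(R\,W(s)\,U\big).
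$$

The polynomial $g\mapsto\det(RgU)$ is nonconstant on $\operatorname{End}(V)$, and $W$ covers an open set. So $\Delta$ is nonconstant. It is affine in each $s_i$, because $s_i$ multiplies a matrix of rank at most one.

Consider the box with vertex set $\prod_i\{0,\ 1-2K^0_{e_i}\}$. At its vertices, every gain entry is $0$ or $1$. A function that is affine in each variable and constant on these vertices is constant everywhere. Hence $\Delta$ is nonconstant along some edge, and vanishes at a point $s^*$ of the line through that edge. On $V$,

$$
Y\,W(s^*)\,Y=U\big(RW(s^*)U\big)R
$$

has rank less than $r$. This step introduces at most one letter with an entry outside $\{0,1\}$, and that letter has only one such entry.

After at most $\nu$ steps we have $Y|_V=0$. The word $\bar AY$ kills $V$ and advances every other summand by one place in the cycle. Thus $(\bar AY)^d=0$ on $E$.

Concatenate these words over all active factors. The result is annihilating. Its letters are $K^0$, at most $p$ controllers obtained by flipping one entry of $K^0$, and at most $n$ tuned controllers. Its entries are $0$, $1$ and at most $n$ further numbers. ∎

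### B.3 Proof of Lemma 5.4

Use a basis adapted to the invariant chain, so that all words are block triangular. Let $D(\Phi)$ denote the block diagonal part of $\Phi$. Let $A_f$ be the direct sum of the blocks of $A$ on the fixed factors, with $A_f=0$ if there are none. Let $R_0\ge1$ bound the operator norm of $D(X(K))$ for $K\in\mathcal K$.

Let $\ell\ge1$ be the length of the annihilating word. Consider the product $\Phi$ over any $T=j\ell$ consecutive rounds. Given the past, the probability that these rounds do not contain the word is at most $(1-\kappa^\ell)^j$. If they do contain it, every active diagonal block vanishes. Therefore

$$
\mathbb E\big[\|D(\Phi)\|^q\mid\text{past}\big]\le\|A_f^{\,T}\|^q+(1-\kappa^\ell)^jR_0^{qT}.\tag{2}
$$

Choose $q\in(0,1]$ so small that $(1-\kappa^\ell)R_0^{q\ell}<\beta^{q\ell}$. Since $A_f$ has spectral radius $\rho<\beta$, we can then choose $j$ so that the right side of (2) is at most $\beta^{qT}/2$.

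There are finitely many words of length $T$ over $\mathcal K$. Scaling the successive blocks of the basis by powers of a small number leaves their diagonal blocks unchanged and makes their other blocks arbitrarily small. In a suitable such basis, each of these words satisfies

$$
\|\Phi\|^q\le\|D(\Phi)\|^q+\beta^{qT}/4 .
$$

A sufficiently small perturbation of the data increases each $\|\Phi\|^q$ by at most another $\beta^{qT}/4$. With or without the perturbation,

$$
\mathbb E\big[\|\Phi\|^q\mid\text{past}\big]\le\beta^{qT}.
$$

Iterate this bound using submultiplicativity. The last incomplete group of rounds and the change of norm are absorbed into $C_0$. ∎

### B.4 Completing the proof

Take the $M$ controllers to be the letters from Lemma 5.3, and let $\mathcal G$ be the set of their entries. Both schemes in part (b) satisfy Lemma 5.4 with $\mathcal K=\mathcal G^{\mathcal E}$. For $\beta'>\beta>\rho$,

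$$
\mathbb P\big(\|\Phi_t\|>(\beta')^t\big)\le C_0(\beta/\beta')^{qt}.
$$

These probabilities are summable, so the exponent is at most $\log\beta'$. Let $\beta'\downarrow\rho$ and apply part (a).

If there are no fixed modes, the annihilating word is strictly block triangular. Repeating it $n$ times gives the zero matrix, and this repetition eventually occurs almost surely. ∎

## Appendix C. Proof of Corollary 5.2

Put $J=\int_0^\delta e^{sA_c}ds$. Both $A=e^{\delta A_c}$ and $J$ are polynomials in $A_c$, and sampling multiplies each link matrix on the left by $J$. Invariant subspaces therefore remain invariant, and a link that induces zero on a factor still does so. This gives $\log\rho\ge\delta\lambda_c$ for every $\delta$.

Exclude those $\delta$ for which $\delta\mu$ or $\delta(\mu-\mu')$ is a nonzero integer multiple of $2\pi\mathrm i$, for some eigenvalues $\mu,\mu'$ of $A_c$. For the remaining $\delta$, the matrix $J$ is invertible. The function $z\mapsto e^{\delta z}$ also has a holomorphic inverse near the spectrum, so $A_c$ is a polynomial in $A$. The two plants then have the same invariant subspaces, factors and active links. Hence $\log\rho=\delta\lambda_c$.

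To prove regularity, work on an active factor and write its nonzero continuous-time link matrices as $b_ec_e^\top$. Then

$$
\det X(K)=\det A\cdot\det\big(I+\operatorname{diag}(K)\,G(\delta)\big),
\qquad
G_{fe}(\delta)=\int_0^\delta c_f^\top e^{-sA_c}b_e\,ds .
$$

For each $e$, some function $G_{fe}$ is not identically zero. Otherwise every $c_f$ would vanish on $\operatorname{span}\{A_c^jb_e:j\ge0\}$, making this a nonzero proper invariant subspace of the factor.

Exclude also the zeros of all those $G_{fe}$ that are not identically zero, over all active factors. These functions are entire, so the total excluded set $\mathcal D$ is finite in every bounded interval.

For $\delta\notin\mathcal D$, draw an edge $e\to f$ when $G_{fe}(\delta)\ne0$. Every vertex has an outgoing edge, so there is a directed cycle, possibly a loop. A shortest cycle has no other edges among its vertices. The corresponding principal minor of $G(\delta)$ is therefore, up to sign, the product of its edge weights, which is nonzero. Principal minors are the coefficients of $\det(I+\operatorname{diag}(K)G(\delta))$. This polynomial is thus nonconstant, and the plant is regular.

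Theorem 5.1(a) now gives $1\Rightarrow2$, and Theorem 5.1(b) gives $2\Rightarrow3$. The implication $3\Rightarrow1$ is immediate. ∎

## Appendix D. Proof of Theorem 5.5

We construct a word that is nilpotent on $V$, and then bound the cost. Round $0$ of a block is unused, and $P$ is a multiple of $Z_{e_0,0}$. So $W(s)(I+\sigma P)$ is also the restriction of a word of length $L$, for every $\sigma\in\mathbb R$.

**Step 1: Steering one vector.** Write $Z_{e_i,t_i}|_V=f_ih_i^\top$. These maps are nonzero by Lemma 4.2. The $f_i$ span $V$, because their span contains the range of every $\Psi(s)-I$.

Given $z,z'\in V$, choose $u\in\mathbb R^k$ with $\sum_iu_if_i=z'-z$, and set

$$
z_i=z+\sum_{j\le i}u_jf_j,\qquad s_i=\frac{u_i}{h_i^\top z_{i-1}}.\tag{3}
$$

If the denominators are nonzero, then $(I+s_if_ih_i^\top)z_{i-1}=z_i$ for each $i$. Hence $\Psi(s)z=z'$. We parametrize all the solutions $u$ by a free vector $\xi\in\mathbb R^k$, through

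$$
u=\xi+\mathsf f^{+}(z'-z-\mathsf f\xi),
$$

where $\mathsf f=[f_1\cdots f_k]$ and $\mathsf f^+$ is a fixed right inverse.

Conversely, any pair $(z,s)$ determines a trajectory $z_i$ and inputs $u_i=s_ih_i^\top z_{i-1}$. Formula (3) recovers $s$ whenever all $h_i^\top z_{i-1}$ are nonzero. These are nonzero polynomials in $(z,s)$, as setting $s=0$ shows.

Let $\mathcal O$ be the set of $(z,u)$ for which (3) is defined and $\Psi$ has invertible Jacobian at the resulting $s$. It is nonempty by the preceding paragraph. It is defined by the nonvanishing of rational functions, so it is dense.

**Step 2: Words that fix $v$.** For free parameters $s',s'',\xi$, put

$$
z=W(s')v,\qquad z'=\bar A^{-L}W(s'')^{-1}v,
$$

and obtain $s$ from Step 1. The *loop* $g=W(s'')W(s)W(s')$ satisfies $gv=v$.

We claim that the loops cover a nonempty relatively open subset of $\{g:gv=v\}$. The pairs $(z,z')$ obtained with $W(s')$ and $W(s'')$ invertible contain an open set. The linear map $(z,u)\mapsto(z,z+\mathsf fu)$ is onto, so the image of $\mathcal O$ is dense. We may therefore fix such $s',s''$ for which $(z,z')$ comes from a point of $\mathcal O$, with associated gains $s$.

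By the inverse function theorem, every matrix near $\Psi(s)$ has the form $\Psi(\tilde s)$ with $\tilde s$ near $s$. If it maps $z$ to $z'$, Step 1 produces it for a suitable $\xi$, since the denominators remain nonzero. Multiplying by the fixed invertible outer matrices proves the claim.

**Step 3: Imitating state feedback.** Take loops $g_1,\dots,g_{\nu-1}$ and a further free parameter $s^0$. Consider the word

$$
Y=W(s^0)(I+\sigma_\nu P)\;g_{\nu-1}(I+\sigma_{\nu-1}P)\cdots g_1(I+\sigma_1P).
$$

Put $\Gamma_1=I$, $\Gamma_{i+1}=g_i\Gamma_i$, $\varphi_i^\top=\varphi^\top\Gamma_i$ and $F=W(s^0)\Gamma_\nu$. Since $\Gamma_iv=v$, we have $\varphi_i^\top v=1$ and

$$
Y=F\,(I+\sigma_\nu v\varphi_\nu^\top)\cdots(I+\sigma_1v\varphi_1^\top).
$$

Assume for now that:

- (i) $\varphi_1,\dots,\varphi_\nu$ are linearly independent;
- (ii) $F$ is invertible, and $v,F^{-1}v,\dots,F^{-(\nu-1)}v$ is a basis of $V$.

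Define $\psi$ by $\psi^\top v=1$ and $\psi^\top F^{-j}v=0$ for $1\le j<\nu$. Expand $\psi=\sum_ia_i\varphi_i$ and put $\alpha_i=a_1+\dots+a_i$. Then $\alpha_\nu=\psi^\top v=1$. Assume also that:

- (iii) every $\alpha_i$ is nonzero.

Set $\sigma_i=-a_i/\alpha_i$. For every $\chi$,

$$
(I+\sigma_iv\varphi_i^\top)(I-v\chi^\top)=I-v\big((1+\sigma_i)\chi-\sigma_i\varphi_i\big)^\top .
$$

By induction, the product of the first $i$ corrections is $I-v\big(\sum_{j\le i}a_j\varphi_j/\alpha_i\big)^\top$. Hence $Y=F(I-v\psi^\top)$. This matrix kills $v$ and sends $F^{-j}v$ to $F^{-(j-1)}v$ for $1\le j<\nu$. So $Y^\nu=0$ on $V$. As in Appendix B.2, $(\bar AY^\nu)^d=0$ on $E$.

**Step 4: The assumptions can be met.** By Step 2, $\varphi^\top g_i$ covers a relatively open subset of the affine hyperplane of functionals equal to $1$ on $v$. Such a set lies in no proper linear subspace. Invertible matrices are dense in $\{g:gv=v\}$. We can therefore choose invertible loops one at a time so that (i) holds.

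Fix these loops. Conditions (ii) and (iii) require certain rational functions of $F$ to be nonzero. They hold when $F^{-1}$ cyclically permutes a basis consisting of $v$ followed by a basis of $\ker\varphi^\top$, since then $\psi=\varphi_1$ and every $\alpha_i=1$. They consequently hold for a dense set of $F$. As $s^0$ varies, $F$ covers an open set, so some $s^0$ satisfies them.

**Step 5: Computing the factors.** For a link $e=(i,l)$, let $U_e$ be the smallest invariant subspace containing $b_i$. Let $U'_e$ be the largest invariant subspace of $U_e$ on which $c_l^\top$ vanishes. We find $U_e$ by applying products of at most $n$ of the matrices $A,N_f$ to $b_i$, keeping only independent vectors at each stage. The transposed procedure, started at $c_l$, gives equations for $U'_e$. Both take polynomial time over $\mathbb Q$.

Any invariant subspace on which $c_l^\top$ is nonzero contains $b_i$. So $U_e/U'_e$, when nonzero, is irreducible with $e$ active on it. By Jordan–Hölder it is isomorphic to a factor.

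Conversely, suppose $e$ is active on $S_j/S_{j-1}$. Then $b_i\in S_j\setminus S_{j-1}$, so $U_e+S_{j-1}=S_j$ and $c_l^\top S_{j-1}=0$. Since $c_l^\top S_j\ne0$, we get $U_e\ne U'_e$. The procedure thus finds every active factor. To avoid repetitions, skip links that are active on a factor already found.

**Step 6: Running time.** We use Schwartz's lemma [20]: a nonzero polynomial of degree $D$ vanishes with probability at most $D/N$ when its arguments are independent and uniform in $\{1,\dots,N\}$.

On each factor, draw a random integer nominal gain. With high probability the determinant and one of its partial derivatives are nonzero there, which is all that Lemmas 4.1 and 4.2 require. Compute $V$ as the smallest subspace containing $v$ and preserved by the $Z_{e,t}$ with $0\le t<m^2$. Then compute $d$. Construct $\Psi$ by the search in Appendix A.2, testing Jacobian ranks at random integer points.

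Steps 1–3 use polynomially many arithmetic operations, with inverses given by Cramer's rule. By Step 4, some choice of the free parameters makes all divisors nonzero. Division by zero is therefore confined to the zero set of a nonzero polynomial of degree at most $2^{\operatorname{poly}(n)}$. Random integers with polynomially many bits avoid this set with high probability. We restart after any failure. A completed run is always correct, by the identities in Steps 1–3.

The numbers have polynomial bit length because they are computed in four stages:

1. the endpoints $z,z'$ of all loops;
2. the inputs $u$ and gains $s$ of all loops;
3. the matrices $g_i$, $\Gamma_i$ and $F$;
4. the vector $\psi$ and the numbers $a_i$ and $\sigma_i$.

Each stage has a bounded number of layers, each consisting of polynomial-size sums, matrix products or linear solves. In particular, (3) computes each $s_i$ directly from $(z,u)$, without using earlier gains.

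Finally, $L\le\nu^2m^2+d$, and $Y$ has at most $3\nu$ blocks. Since $d\nu=m$, the word for this factor has length at most $d(3\nu^2L+1)=O(m^6)$. Concatenating over the active factors gives length $O(n^6)$. The claims about exponents follow as in Appendix B.4. ∎

## Appendix E. Proof of Proposition 5.6

Let $\mathcal C(a)$ be the companion matrix of $z^n+a_1z^{n-1}+\dots+a_n$. With numerator coefficients $c$, a gain $k$ gives the closed loop $\mathcal C(a-kc)$. If a mixture almost surely brings every basis vector to zero in finite time, then some word over its gains is zero.

Fix $M<n$ and a sequence $\omega\in\{1,\dots,M\}^\ell$. Define the algebraic set

$$
\mathcal Z_\omega=\big\{(a,k)\in\mathbb C^n\times\mathbb C^M:\ \mathcal C(a-k_{\omega_\ell}c)\cdots\mathcal C(a-k_{\omega_1}c)=0\big\}.
$$

We claim that its fiber over each fixed $k$ is bounded. Otherwise, take points of the fiber with $\tau=\max_i|a_i|^{1/i}\to\infty$. After division by $\tau$ and a common diagonal similarity, the letter with gain $k_j$ becomes the companion matrix with coefficients $(a_i-k_jc_i)/\tau^i$. Along a subsequence, all letters converge to the same matrix $\mathcal C(a^*)$, with $a^*\ne0$. Then $\mathcal C(a^*)^\ell=0$. This is impossible, because the characteristic polynomial of $\mathcal C(a^*)$ is not $z^n$.

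A bounded complex algebraic set is finite. Every fiber is therefore finite, and $\dim\mathcal Z_\omega\le M<n$. The projection of $\mathcal Z_\omega$ to the $a$-coordinates lies in a proper algebraic subset of $\mathbb C^n$, whose real points have Lebesgue measure zero. Taking the union over the countably many sequences $\omega$ proves the proposition. ∎
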